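# The Sharp Exponent for Approximating a Semidefinite Constraint by Balls

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many balls are needed to replace a convex set, up to Hausdorff distance $\epsilon$, when additional variables are allowed. We answer this question for the $n\times n$ positive semidefinite matrices of trace one. For every fixed $n\ge3$, as $\epsilon\to0$, the least number is $\epsilon^{-\theta_n+o(1)}$, where $\theta_n=\max\{(n-2)/4,\,(n-4)/2\}$. The exponent is the same if balls are replaced by linear inequalities, or by second-order cone constraints of arbitrary dimensions. In particular, lifted linear approximations of a $3\times3$ semidefinite constraint have optimal size $\epsilon^{-1/4+o(1)}$.

**Keywords:** Projection, Ball approximation, Semidefinite cone, Extended formulation.

**AMS Subject Classification:** 52A27, 90C05, 90C22, 90C25

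## 1 Introduction

Consider the projection of a point $z$ onto a compact convex set $E\subset R^d$:

$$\begin{array}{ll}\text{Minimize}&\|x-z\|^2\\ \text{subject to}&x\in E.\end{array}\tag{1}$$

When $E$ is described by continuously differentiable strictly convex inequalities and has an interior point, [Lin, 2003] solves (1) through an infinite sequence of subproblems

$$\begin{array}{ll}\text{Minimize}&\|x-z\|^2\\ \text{subject to}&x\in B_i,\quad i=1,2,\ldots,m,\end{array}\tag{2}$$

where the $B_i$ are balls. That paper extends the work on ellipsoids in [Lin, Han, 2004], and proposes to carry the idea to other problems. Here we study the cost of replacing $E$ by balls once and for all, so that a single problem (2) gives an approximate projection for every $z$.

We let the balls live in a larger space. Define $m_B(E,\epsilon)$ as the least number of balls, in any space $R^d\times R^k$, whose intersection is within Hausdorff distance $\epsilon$ of $E\times\{0\}$. More generally, a *conic description of size $m$* of a set $S$ is a representation

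$$S=\{\Pi(w):\ w\in A,\ U_i(w)\in\mathcal L_i,\ i=1,\ldots,m\}.$$

Here $A$ is an affine space of any finite dimension, $\Pi$ and $U_i$ are affine maps, and $\mathcal L_i=\{(u_0,u)\in R\times R^{k_i}:\|u\|\le u_0\}$ with arbitrary $k_i\ge0$. Let $m_Q(E,\epsilon)$ be the least size of a conic description of a set within Hausdorff distance $\epsilon$ of $E$. Let $m_L(E,\epsilon)$ be the least size when all $k_i=0$, that is, when the constraints are linear. A ball or an ellipsoid is a single conic constraint, so $m_Q\le m_B$ and $m_Q\le m_L$.

Additional variables can be remarkably effective. By [Ben-Tal, Nemirovski, 2001a], a fixed ellipsoid needs only $O(\log(1/\epsilon))$ linear inequalities. The natural next case is the semidefinite constraint

$$\mathcal D_n=\{Z\in\mathbb S^n:\ Z\succeq0,\ \operatorname{tr}Z=1\}.$$

The set $\mathcal D_2$ is a disc. We prove that for every fixed $n\ge3$, as $\epsilon\to0$, each of $m_B(\mathcal D_n,\epsilon)$, $m_L(\mathcal D_n,\epsilon)$ and $m_Q(\mathcal D_n,\epsilon)$ equals

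$$\epsilon^{-\theta_n+o(1)},\qquad \theta_n=\max\left\{\frac{n-2}{4},\ \frac{n-4}{2}\right\}.\tag{3}$$

For $n=3,4,5,6,7$ the exponents are $\frac14,\frac12,\frac34,1,\frac32$. For comparison, discretizing the rank-one matrices gives the exponent $(n-1)/2$, and combining this with the approximation of the disc gives $(n-2)/2$. Our construction halves the latter exponent for $n\le6$ and lowers it by one for $n\ge6$. No construction does better.

Earlier lower bounds for approximating semidefinite constraints concern growing matrix order; see [Braun, Fiorini, Pokutta, Steurer, 2012], [Fawzi, 2018] and [Song, Parrilo, 2021]. For fixed order, [Fawzi, 2019] shows that the $3\times3$ cone has no exact second-order cone description. In contrast, compact convex semialgebraic sets with Nash-smooth, strictly positively curved boundary do have one [Scheiderer, 2025]. We know of no earlier determination of the exponent in (3) for any $n\ge3$.

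Several of our tools come from earlier work.

- The passage between lifts and factorizations is due to [Yannakakis, 1991] and [Gouveia, Parrilo, Thomas, 2013].
- Sharing variables between distant pieces of a boundary is used in [Kwan, Sauermann, Zhao, 2020].
- Separating points from lines by arithmetic constructions appears in [Hunter, Pohoata, Verstraete, Zhang, 2026] and [Pohoata, 2026]. Controlling many digits with one quadratic form goes back to [Behrend, 1946]. We need a stronger separation, proportional to the squared distance at every scale, and obtain it by processing digits in a staggered order.
- Our rescaling, and Lemma 3.1, are forms of the phase-space rescaling and the high-low inequality in [Cohen, Pohoata, Zakharov, 2024].
- The telescoping in Lemma 3.2 is modeled on direct-sum arguments in communication complexity [Barak, Braverman, Chen, Rao, 2013].

Section 2 gives the construction and Section 3 proves its optimality. Section 4 returns to Problem (1). Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $N=n-2$, and $C$ denotes positive constants that may change from line to line but never depend on $\epsilon$. For a nonnegative function $M$ on a product of two sets, $\operatorname{rk}_+M$ is the least $r$ such that $M(x,y)=\sum_{k=1}^rf_k(x)g_k(y)$ with $f_k,g_k\ge0$.

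We regard $x=(a,b)\in R^N\times R$ as a point and $y=(c,e)\in R^N\times R$ as the hyperplane $b=c\cdot a+e$. We write

$$\xi(x)=(1,a,b),\qquad \zeta(y)=(-e,-c,1),\qquad t(x,y)=\xi(x)\cdot\zeta(y)=b-e-c\cdot a.$$

## 2 The Construction

The main task is to bound $\operatorname{rk}_+(t^2+\epsilon)$. Near the zero set of $t$, this function splits into many rescaled copies of itself. We color the copies so that those of one color can share a single factorization. The rest of the function is handled by the following lemma.

**Lemma 2.1** *Suppose $M(x,y)=\varphi(x)\cdot\psi(y)\ge\sigma>0$ on a product of two sets, where $\varphi$ and $\psi$ take values in the ball of radius $\rho$ about the origin of $R^k$. Then $\operatorname{rk}_+M$ is bounded in terms of $k$, $\rho$ and $\sigma$.*

Proof: Take a cubical grid of mesh $\sigma/(\rho\sqrt k)$. Write $\varphi(x)=\sum_v\lambda_v(x)v$ as a convex combination of the vertices of a grid cube containing it. Every vertex used is within $\sigma/\rho$ of some $\varphi(x)$, so it satisfies $v\cdot\psi(y)\ge0$ for all $y$. The number of such vertices is bounded, and $M=\sum_v\lambda_v(x)\,(v\cdot\psi(y))$. Q.E.D.

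### 2.1 Coloring the Flags

A *flag* $F=(\alpha,\beta,\gamma)\in R^N\times R\times R^N$ stands for the point $(\alpha,\beta)$ together with the hyperplane of slope $\gamma$ through it. Given two flags $F$ and $F'$, the symbol $\Delta$ denotes the value of a quantity at $F$ minus its value at $F'$. The offset of the point of $F$ from the hyperplane of $F'$ is

$$t(F,F')=\Delta\beta-\gamma'\cdot\Delta\alpha.$$

**Lemma 2.2** *For every $N\ge1$ and $\eta>0$ there are $\kappa>0$ and arbitrarily large integers $K$ with the following property. The flags with $\alpha,\gamma\in K^{-1}\{0,\ldots,K-1\}^N$ and $\beta\in R$ can be colored with at most $K^{N+\eta}$ colors so that any two flags of the same color satisfy*

$$|t(F,F')|\ge\kappa\max\{\|\Delta\alpha\|_\infty,\|\Delta\gamma\|_\infty\}^2.$$

Proof: Take integers $L\ge4$, $R>NL$ and $J\ge1$, to be chosen in this order, and let $K=R^{JL}$. Expand $\alpha=\sum_{\ell=1}^{JL}\alpha_\ell R^{-\ell}$ with digits $\alpha_\ell\in\{0,\ldots,R-1\}^N$, and expand $\gamma$ likewise. Digits at all other integer positions $\ell$ are zero.

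*The order of the digits.* Each position has a unique representation

$$\ell=TL-p(L-1),\qquad p\in\{1,\ldots,L\},\quad T\text{ an integer}.$$

We call $T$ its *time*. The position is a *guard* if $p>L-3$, and is *active* otherwise. For active positions we also write the digits as $\alpha_{T,p}$ and $\gamma_{T,p}$. The positions $1,\ldots,JL$ include $3J$ guards, and their times lie in $\{1,\ldots,J+L\}$.

Fix a time $k$ in this range and put $W=2kL-(L-2)(L-1)$. Let $\ell,\ell'$ be active positions with times $T,T'\ge k$. Put $u=T+T'-2k\ge0$ and $v=p+p'-(L-2)$, so that $|v|\le L-4$. Then $j=\ell+\ell'-W$ equals $(u-v)L+v$. Therefore

$$j\le-4,\qquad\text{or}\qquad j\ge4,\qquad\text{or}\qquad j=u=v.\tag{4}$$

Since $\ell,\ell'\ge kL-L^2$, at most $2L^2+j+1$ such pairs give any one value $j\ge0$.

*The colors.* For each $k$, split $\alpha=\bar\alpha+A_0+A_1$. Here $A_0$ is the contribution of the active digits of time $k$, $A_1$ is that of the active digits of later times, and $\bar\alpha$ is that of the guards and the earlier times. Split $\gamma=\bar\gamma+\Gamma_0+\Gamma_1$ in the same way. Define vectors in $R^{N(L-3)}$ by

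$$s=(\alpha_{k,p})_{p=1}^{L-3},\qquad \tilde s=(\gamma_{k,L-2-p})_{p=1}^{L-3},\qquad q=\tilde s-s,$$

and let

$$\Phi=R^W(\beta-\bar\gamma\cdot\alpha-\Gamma_0\cdot A_1)-q\cdot s-\tfrac12\|s\|^2.$$

The color of a flag records all guard digits of $\alpha$ and $\gamma$. For every $k$ it also records $q$, the vector $s$ modulo $\Lambda_0$, and $\lfloor\Phi\rfloor$ modulo $R^4$. The integer $\Lambda_0$ is chosen below and depends only on $N$ and $L$.

*Separation.* Let $F,F'$ have the same color and $(\alpha,\gamma)\ne(\alpha',\gamma')$. Let $k$ be the first time at which their active digits differ. At this time they have the same $\bar\alpha$, $\bar\gamma$ and $q$. Hence $\Delta\tilde s=\Delta s\ne0$, and $\sigma=\|\Delta s\|\ge\Lambda_0$. Expanding $\gamma'\cdot\Delta\alpha$ gives

$$t(F,F')=\Delta(\beta-\bar\gamma\cdot\alpha-\Gamma_0\cdot A_1)-\Gamma_0'\cdot\Delta A_0+\Delta\Gamma_0\cdot A_1-\Gamma_1'\cdot\Delta A_0-\Gamma_1'\cdot\Delta A_1.$$

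Multiply by $R^W$ and work modulo $R^4$. Each of the last four products becomes a sum of integer products of digits times $R^{-j}$, and the terms with $j\le-4$ vanish. We apply (4) to the other terms. All implied constants depend only on $N$ and $L$.

- In the first product $u=0$. The terms with $j=0$ add up to $\tilde s'\cdot\Delta s$. The others have $j\ge4$ and contribute $O(1)$.
- In the second and third products $u\ge1$, so $j\ge1$. Each product of digits is at most $N\sigma R$ in absolute value, so the total is $O(\sigma)$.
- In the fourth product $u\ge2$, so $j\ge2$. Each product of digits is at most $NR^2$ in absolute value, so the total is $O(1)$.

Moreover,

$$\tilde s'\cdot\Delta s=(q+s')\cdot\Delta s=\Delta\left(q\cdot s+\tfrac12\|s\|^2\right)-\tfrac12\sigma^2.$$

Since $\Delta\Phi$ is within $1$ of a multiple of $R^4$, we obtain

$$R^Wt(F,F')\equiv\tfrac12\sigma^2+\rho\pmod{R^4},\qquad|\rho|\le C_0(1+\sigma),$$

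where $C_0$ depends only on $N$ and $L$. Choose $\Lambda_0$ so that $\frac12\sigma^2-C_0(1+\sigma)\ge1$ whenever $\sigma\ge\Lambda_0$. Then

$$1\le\tfrac12\sigma^2+\rho\le\sigma^2\le NLR^2\le R^4-1.$$

Thus $|t(F,F')|\ge R^{-W}\ge R^{-2kL}$. All differing digits have positions at least $kL-L^2$, so $\|\Delta\alpha\|_\infty$ and $\|\Delta\gamma\|_\infty$ are at most $R^{1+L^2-kL}$. The required inequality holds with $\kappa=R^{-2L^2-2}$, which does not depend on $J$.

*Counting.* There are at most $R^{6NJ}\left((2R\Lambda_0)^{NL}R^4\right)^{J+L}$ colors. The logarithm of this number to the base $K$ is

$$\frac{6N}{L}+\left(1+\frac LJ\right)\left(N+N\log_R(2\Lambda_0)+\frac4L\right).$$

This is at most $N+\eta$ if we take $L$ large, then $R$ large, and then any sufficiently large $J$. Q.E.D.

### 2.2 Merging Procedure

Fix $H\ge N+2$ and let

$$X=[0,1)^N\times[0,1),\qquad Y=[0,1)^N\times[-H,H].$$

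On $X\times Y$ we have $|t|\le B$, where $B=H+N+1$. Let $r_N(\epsilon)$ denote $\operatorname{rk}_+(t^2+\epsilon)$ on this product.

Take $\kappa$ and $K$ from Lemma 2.2, and consider the flags of that lemma for which $K^2\beta$ is an integer. Each of them defines local coordinates

$$x_F=\left(K(a-\alpha),\ K^2(b-\beta-\gamma\cdot(a-\alpha))\right),\qquad y_F=\left(K(c-\gamma),\ K^2(e+c\cdot\alpha-\beta)\right).$$

Direct substitution gives

$$t(x_F,y_F)=K^2t(x,y).\tag{5}$$

Let $X_F=\{x\in X:x_F\in X\}$ and $Y_F=\{y\in Y:y_F\in Y\}$. We keep only the finitely many flags with $X_F\ne\emptyset$.

The condition $y\in Y_F$ determines the slope $\gamma$ from $y$. Given $\gamma$ and $x\in X$, exactly one flag of slope $\gamma$ has $x\in X_F$. Hence the rectangles $X_F\times Y_F$ are disjoint. Denote their union by $\mathcal R$, and write $\tau=K^2|t(x,y)|$. By (5), $\tau\le B$ on $\mathcal R$.

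Conversely, $\mathcal R$ contains every pair with $\tau\le1$. Indeed, for the flag just determined by $x$ and $y$, equation (5) puts the last coordinate of $y_F$ in $[-N-1,2]$.

We refine the coloring by also recording $K\alpha$, $K\gamma$ and $K^2\beta$ modulo an integer $\Lambda$. A *crossing* at $(x,y)$ is an ordered pair of distinct flags $F,F'$ of the same refined color with $x\in X_F$ and $y\in Y_{F'}$.

**Lemma 2.3** *Let $N\le4$. There is a choice of $\Lambda$, depending only on $N$, $H$ and $\kappa$, for which there are no crossings at pairs with $\tau\le B$, and there are at most $\tau^2/(2B^2+2)$ crossings at every pair.*

Proof: Let $(F,F')$ be a crossing. Write $x_F=(\tilde a,\tilde b)$ and $y_{F'}=(\tilde c,\tilde e)$, and put $D=K\max\{\|\Delta\alpha\|_\infty,\|\Delta\gamma\|_\infty\}$. We have

$$K^2t(x,y)=K^2t(F,F')+K\tilde a\cdot\Delta\gamma-K\tilde c\cdot\Delta\alpha+t(x_F,y_{F'}).$$

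If $D=0$, then $K^2t(F,F')$ is a nonzero multiple of $\Lambda$, so $\tau\ge\Lambda-B$. Otherwise $D\ge\Lambda$, and Lemma 2.2 gives $\tau\ge\kappa D^2-2ND-B$. For large $\Lambda$, both cases give

$$\tau\ge\Lambda/2>B\qquad\text{and}\qquad\tau\ge\kappa D^2/2.$$

This proves the first claim.

It follows that the sets $Y_F$ of one color are disjoint. For if $y\in Y_F\cap Y_{F'}$ with $F\ne F'$, then any $x\in X_F$ would give a crossing at a pair in $\mathcal R$. So at a given $(x,y)$, the flag $F$ determines $F'$, and the slope $\gamma$ determines $F$.

The slope $\gamma'$ is fixed by $y$. The vector $K(\gamma-\gamma')$ has entries that are multiples of $\Lambda$, each at most $\sqrt{2\tau/\kappa}$ in absolute value. Since $N\le4$, the number of crossings, if nonzero, is at most

$$\left(1+\frac{2\sqrt{2\tau/\kappa}}{\Lambda}\right)^4\le8+\frac{512\tau^2}{\kappa^2\Lambda^4}\le\left(\frac{32}{\Lambda^2}+\frac{512}{\kappa^2\Lambda^4}\right)\tau^2.$$

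A large $\Lambda$ gives the second claim. Q.E.D.

**Lemma 2.4** *For every $N\ge1$, $H\ge N+2$ and $\eta>0$ there is $C$ such that $r_N(\epsilon)\le C\epsilon^{-\theta_n-\eta}$ for $0<\epsilon\le1$.*

Proof: First let $N\le4$, so that $\theta_n=N/4$. Since $\kappa$ and $\Lambda$ do not depend on $K$, we can fix $K\ge2$ so large that there are at most $K^{N+2\eta}$ refined colors.

Let $\epsilon\le K^{-4}$, and take a factorization $t^2+K^4\epsilon=\sum_kf_kg_k$ on $X\times Y$ with $r_N(K^4\epsilon)$ terms. For each color class $\mathcal C$, define

$$M_{\mathcal C}(x,y)=K^{-4}\sum_k\Big(\sum_{F\in\mathcal C:\,x\in X_F}f_k(x_F)\Big)\Big(\sum_{F'\in\mathcal C:\,y\in Y_{F'}}g_k(y_{F'})\Big).$$

Then $\operatorname{rk}_+M_{\mathcal C}\le r_N(K^4\epsilon)$.

In $\sum_{\mathcal C}M_{\mathcal C}$, a pair $(F,F')$ contributes $K^{-4}t(x_F,y_{F'})^2+\epsilon$. By (5), the pairs with $F=F'$ contribute exactly $t^2+\epsilon$ on $\mathcal R$, and nothing outside $\mathcal R$. Each crossing contributes at most $K^{-4}(B^2+1)$. By Lemma 2.3, the crossings contribute nothing on $\mathcal R$, and at most $t^2/2$ elsewhere. Therefore the remainder

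$$M_0=t^2+\epsilon-\sum_{\mathcal C}M_{\mathcal C}$$

vanishes on $\mathcal R$ and is at least $t^2/2\ge K^{-4}/2$ outside it.

Partition $X$ into cells according to membership in the sets $X_F$, and partition $Y$ according to membership in the sets $Y_F$. Each product of two cells lies in $\mathcal R$ or in its complement. On such a product, $M_0$ is a polynomial of degree at most four, with coefficients bounded independently of $\epsilon$. Lemma 2.1 now gives $\operatorname{rk}_+M_0\le C$. Hence

$$r_N(\epsilon)\le K^{N+2\eta}\,r_N(K^4\epsilon)+C\qquad(\epsilon\le K^{-4}).$$

For $K^{-4}\le\epsilon\le1$, Lemma 2.1 gives $r_N(\epsilon)\le C$. Iterating the recursion, we get $r_N(\epsilon)\le C\epsilon^{-(N+2\eta)/4}$.

Now let $N>4$. Round each of $a_5,\ldots,a_N$ independently and without bias to a neighboring point of the grid of mesh $1/\lceil\sqrt{N/\epsilon}\,\rceil$. Let $\lambda_v(a)$ be the probability of the outcome $v$, and let $t_v$ be the value of $t$ after this rounding. The rounding of $a_j$ has variance $\sigma_j^2(a)\le\epsilon/(4N)$, and $\sum_v\lambda_vt_v^2=t^2+\sum_{j>4}\sigma_j^2c_j^2$. Thus

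$$t^2+\epsilon=\sum_v\lambda_v(a)\left(t_v^2+\frac\epsilon2\right)+\Big(\frac\epsilon2-\sum_{j>4}\sigma_j^2\Big)+\sum_{j>4}\sigma_j^2(1-c_j^2).$$

For fixed $v$, the term $\sum_{j>4}c_jv_j$ can be absorbed in $e$. So $t_v^2+\epsilon/2$ is covered by the case $N=4$, with $H+N$ in place of $H$, and has a factorization with at most $C\epsilon^{-1-\eta}$ terms. There are at most $C\epsilon^{-(N-4)/2}$ outcomes $v$, and the remaining terms are nonnegative products. Since $1+(N-4)/2=\theta_n$, the result follows. Q.E.D.

### 2.3 Description of the Balls

**Lemma 2.5** *For every $n\ge3$ and $\eta>0$ there is $C$ such that $m_L(\mathcal D_n,\epsilon)$ and $m_B(\mathcal D_n,\epsilon)$ are at most $C\epsilon^{-\theta_n-\eta}$ for $0<\epsilon\le1$.*

Proof: We first factor $(v\cdot w)^2+\epsilon$ for unit vectors $v,w\in R^n$. On $X\times Y$,

$$t^2+\epsilon\|\xi\|^2\|\zeta\|^2=(t^2+\epsilon)+\epsilon(\|\xi\|^2-1)\|\zeta\|^2+\epsilon(\|\zeta\|^2-1).$$

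Dividing by $\|\xi\|^2\|\zeta\|^2$ gives a factorization with $r_N(\epsilon)+2$ terms on a fixed product neighborhood of one orthogonal pair $(v,w)$. By rotation, the same holds near every orthogonal pair. Near any other pair, Lemma 2.1 gives a bounded number of terms.

By compactness, the sphere has a finite partition, independent of $\epsilon$, such that each product of two cells lies in one of these neighborhoods. Therefore

$$(v\cdot w)^2+\epsilon=\sum_{k=1}^rf_k(v)g_k(w),\qquad r\le C\epsilon^{-\theta_n-\eta},$$

where $f_k,g_k\ge0$ and no $g_k$ vanishes identically. Define

$$P=\Big\{(Z,\lambda)\in\mathbb S^n\times R^r:\ \lambda\ge0,\ \operatorname{tr}Z=1,\ w^TZw+\epsilon=\sum_k\lambda_kg_k(w)\text{ for all unit }w\Big\}.$$

The equations describe an affine space, so $P$ is a polyhedron with $r$ inequalities. It contains $(vv^T,f(v))$ for every unit $v$, so its projection contains $\mathcal D_n$. If $(Z,\lambda)\in P$, then $(Z+\epsilon I)/(1+n\epsilon)\in\mathcal D_n$, and this matrix is within $2n\epsilon$ of $Z$. Hence $m_L(\mathcal D_n,2n\epsilon)\le r$.

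The polyhedron $P$ is bounded because no $g_k$ vanishes identically. Multiplying the coordinates $\lambda$ by a small constant gives a polytope $P'$ within $3n\epsilon$ of $\mathcal D_n\times\{0\}$. Write each independent equation as two inequalities. Then $P'$ is described by at most $3r+n(n+1)$ inequalities $u_i\cdot x\le h_i$ with $\|u_i\|=1$.

Choose $\rho$ with $\|x\|<\rho$ on $P'$. For $s>0$, let

$$B_i=\{x:\ \|x+su_i\|^2\le\rho^2+2sh_i+s^2\}.$$

Then $P'\subset B_i\subset\{x:u_i\cdot x\le h_i+\rho^2/(2s)\}$. So $\cap_iB_i$ is within $n\epsilon$ of $P'$ when $s$ is large. Replacing $\epsilon$ by $\epsilon/(4n)$ completes the proof. Q.E.D.

## 3 Optimality Analysis

For nonnegative bounded Borel functions $f,g$ on $R^{N+1}$ with bounded supports, define

$$T_s(f,g)=\int f(a,b)\,g(c,b-c\cdot a-s)\,da\,db\,dc.$$

This is the mass of $f(x)g(y)$ on the pairs with $t(x,y)=s$. A factorization of $t^2$ must have much more mass at a small $s=\delta$ than at $s=0$. We show that this forces its terms to be concentrated.

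**Lemma 3.1** *If $N=1$ and $\delta>0$, then $|T_\delta(f,g)-T_0(f,g)|\le4\sqrt\delta\,\|f\|_2\|g\|_2$.*

Proof: Taking Fourier transforms in the second variable gives

$$T_s=\int e^{2\pi\mathrm i\lambda s}\iint\hat f(a,\lambda)\,\overline{\hat g(c,\lambda)}\,e^{2\pi\mathrm i\lambda ca}\,da\,dc\,d\lambda.$$

By Plancherel's theorem, the inner double integral has absolute value at most $|\lambda|^{-1/2}\|\hat f(\cdot,\lambda)\|_2\|\hat g(\cdot,\lambda)\|_2$. Also

$$|e^{2\pi\mathrm i\lambda\delta}-1|\le\min\{2,2\pi|\lambda|\delta\}\le4\sqrt{|\lambda|\delta}.$$

The Cauchy-Schwarz inequality in $\lambda$ finishes the proof. Q.E.D.

Fix $\delta>0$. Let $\mu$ be the measure $f(x)g(y)\,da\,db\,dc$ on the pairs with $t(x,y)=\delta$, and put

$$P(y)=\int f(a,e+c\cdot a+\delta)\,da,\qquad Q(x)=\int g(c,b-c\cdot a-\delta)\,dc.$$

The marginals of $\mu$ have densities $fQ$ and $gP$, each with integral $T_\delta$. In particular, $f$, $g$, $P$ and $Q$ are positive $\mu$-almost everywhere.

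**Lemma 3.2** *For every $N\ge1$ and $\rho>0$,*

$$\mu\{fg\le(\rho/\delta)^NPQ\}\le N\left(T_0+8\sqrt\rho\,T_\delta\right).$$

Proof: First let $N=1$. For each integer $j$, let

$$X_j=\{x:2^jQ\le f<2^{j+1}Q\},\qquad Y_j=\{y:2^jg\le(\rho/\delta)P\}.$$

The $X_j$ are disjoint. Up to a null set, the set to be measured lies in $\cup_jX_j\times Y_j$. By Lemma 3.1, its measure is at most

$$T_0(f,g)+4\sqrt\delta\sum_j\|f1_{X_j}\|_2\|g1_{Y_j}\|_2.$$

From the definitions,

$$\sum_j2^{-j}\int_{X_j}f^2\le2\int fQ=2T_\delta,\qquad\sum_j2^j\int_{Y_j}g^2\le\frac{2\rho}\delta\int gP=\frac{2\rho}\delta T_\delta.$$

The Cauchy-Schwarz inequality gives the claim for $N=1$.

For general $N$, define the following partial integrals at a pair with $t=\delta$:

$$f_i=\int f\Big(a_{\le i},\tilde a_{>i},\ b+\sum_{j>i}c_j(\tilde a_j-a_j)\Big)d\tilde a_{>i},\qquad0\le i\le N,$$

$$g_i=\int g\Big(\tilde c_{<i},c_{\ge i},\ e-\sum_{j<i}a_j(\tilde c_j-c_j)\Big)d\tilde c_{<i},\qquad1\le i\le N+1.$$

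Thus $f_N=f$, $f_0=P$, $g_1=g$ and $g_{N+1}=Q$.

Fix $i\in\{1,\ldots,N\}$ and freeze $w=(a_{<i},c_{>i})$. Put $b'=b-\sum_{j>i}c_ja_j$ and $e'=e+\sum_{j<i}c_ja_j$, so that $t=b'-e'-c_ia_i$. Define two functions on the plane by

$$f^w(a_i,b')=\int f\Big(a,b'+\sum_{j>i}c_ja_j\Big)da_{>i},\qquad g^w(c_i,e')=\int g\Big(c,e'-\sum_{j<i}c_ja_j\Big)dc_{<i}.$$

By Fubini's theorem, $T_s(f,g)=\int T_s(f^w,g^w)\,dw$. Likewise, the marginal of $\mu$ in $(w,a_i,b',c_i)$ is $dw$ times the planar measure associated with $f^w$ and $g^w$. For this planar pair, the four functions $f,g,P,Q$ are $f_i,g_i,f_{i-1},g_{i+1}$, respectively. Integrating the planar result over $w$ gives

$$\mu\{f_ig_i\le(\rho/\delta)f_{i-1}g_{i+1}\}\le T_0+8\sqrt\rho\,T_\delta.$$

Outside these $N$ exceptional sets and a null set, all the $f_i$ and $g_i$ are positive and the reverse inequalities hold. Their product telescopes to $fg>(\rho/\delta)^NPQ$. Q.E.D.

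From now on we take $X=[0,1]^{N+1}$ and $Y=[0,1]^N\times[-N-1,1]$, and extend functions on these sets by zero. The next lemma allows continuous families of terms, which we need for cones of unbounded dimension.

**Lemma 3.3** *Let $(\Omega,\sigma)$ be a measure space of finite total mass $r$. Let $f_\omega(x)$ and $g_\omega(y)$ be nonnegative, bounded and jointly measurable. Suppose that on $X\times Y$,*

$$\Big|\int f_\omega g_\omega\,d\sigma-t^2\Big|\le\epsilon,\qquad\int(f_\omega g_\omega)^2\,d\sigma\le C_1(t^2+\epsilon)^2.$$

*If $0<\epsilon\le1/(100N)$, then $r\ge\epsilon^{-\theta_n}/C$, where $C$ depends only on $N$ and $C_1$.*

Proof: Let $\delta=\sqrt{100N\epsilon}$. For $(a,b,c)\in[0,1]^{2N+1}$ and $s\in[0,1]$, the point $(c,b-c\cdot a-s)$ belongs to $Y$. Hence

$$\int T_0(f_\omega,g_\omega)\,d\sigma\le\epsilon,\qquad V:=\int T_\delta(f_\omega,g_\omega)\,d\sigma\in[\delta^2/2,\,2\delta^2].$$

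Choose $(\omega,x,y)$ at random, with $t(x,y)=\delta$, according to the probability measure $V^{-1}f_\omega(x)g_\omega(y)\,d\sigma\,da\,db\,dc$. We drop the subscript $\omega$ and write $T=T_\delta(f,g)$. Apply Lemma 3.2 with $\rho=(800N)^{-2}$ and integrate over $\omega$. With probability at least $0.97$ we have

$$\frac{fg}{PQ}\ge\frac{\delta^{-N}}C.\tag{6}$$

The second hypothesis gives $\mathbb E[fg]\le C\delta^2$. The pairs $(\omega,x)$ and $(\omega,y)$ have densities $fQ/V$ and $gP/V$, and $\omega$ has density $T/V$. Therefore

$$\mathbb E\frac1{fQ},\quad\mathbb E\frac1{gP},\quad\mathbb E\frac1T\ \le\ \frac{Cr}{\delta^2},\qquad\qquad\mathbb E\frac T{Q\|f\|_1},\quad\mathbb E\frac T{P\|g\|_1}\ \le\ 1.$$

Integrating the first hypothesis over $X\times Y$ gives $\int\|f\|_1\|g\|_1\,d\sigma\le C$, so that

$$\mathbb E\frac{\|f\|_1\|g\|_1}T\le\frac C{\delta^2}.$$

By Markov's inequality, there is an outcome at which (6) holds and each of these seven random variables is at most ten times the bound on its mean. At this outcome,

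$$\frac{fg}{PQ}=(fg)^2\cdot\frac1{fQ}\cdot\frac1{gP}\le Cr^2,$$

and also

$$\frac{fg}{PQ}=fg\cdot\frac T{Q\|f\|_1}\cdot\frac T{P\|g\|_1}\cdot\frac{\|f\|_1\|g\|_1}T\cdot\frac1T\le\frac{Cr}{\delta^2}.$$

Comparison with (6) yields $r\ge\delta^{-N/2}/C$ and $r\ge\delta^{2-N}/C$. These are the two exponents in the definition of $\theta_n$. Q.E.D.

It remains to extract such a family from a conic description.

**Lemma 3.4** *Let $0<\epsilon\le1$, and suppose a set within Hausdorff distance $\epsilon$ of $\mathcal D_n$ has a conic description of size $m$. Then there is a function*

$$M(x,y)=\sum_{i=0}^mp_i(x)q_i(y)\|u_i(x)-v_i(y)\|^2$$

*with $|M-t^2|\le C\epsilon$ on $X\times Y$. Here $p_i,q_i\ge0$, $p_iq_i\le C\epsilon^{-N-1}$, and $u_i,v_i$ are unit vectors. All these functions are Borel and take finitely many values, and $C$ depends only on $n$. If the description is linear, each $\|u_i-v_i\|$ is constant.*

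Proof: Divide $X$ and $Y$ into at most $C\epsilon^{-N-1}$ boxes with sides at most $\epsilon$. Let $\hat x$ and $\hat y$ be fixed representatives of the boxes containing $x$ and $y$. For each $\hat x$, choose a feasible point $w(\hat x)$ of the description such that $\Pi(w(\hat x))$ is within $2\epsilon$ of $\xi(\hat x)\xi(\hat x)^T/\|\xi(\hat x)\|^2$. The affine function

$$\ell_{\hat y}(w)=\zeta(\hat y)^T\Pi(w)\zeta(\hat y)+\epsilon\|\zeta(\hat y)\|^2$$

is nonnegative at every feasible $w$. Set $M(x,y)=\|\xi(\hat x)\|^2\ell_{\hat y}(w(\hat x))$. Then $|M-t^2|\le C\epsilon$.

Restrict the description to the affine hull of the points $w(\hat x)$, and let $\bar w$ be their average. Suppose $U_i(\bar w)$ is on the boundary of $\mathcal L_i$. Then all $U_i(w(\hat x))$ lie in the smallest face containing it, which is the origin or a ray. On the affine hull, this constraint is therefore either void or equivalent to a linear inequality that is strict at $\bar w$. After deleting or replacing such constraints, we may assume that every $U_i(\bar w)$ is interior. The automorphisms of $\mathcal L_i$ act transitively on its interior, so we may further assume that $U_i(\bar w)=(1,0)$.

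We now use the conic duality theorem [Ben-Tal, Nemirovski, 2001b]. For a strictly feasible description, an affine function that is nonnegative on the feasible set equals $V_0+\sum_iU_i\cdot V_i$, with $V_0\ge0$ and $V_i\in\mathcal L_i$. With $U_0=1$, this gives

$$\ell_{\hat y}(w)=\sum_{i\ge0}U_i(w)\cdot V_i(\hat y).$$

Evaluating at $\bar w$ shows that the first coordinate of $V_i(\hat y)$ is at most $\ell_{\hat y}(\bar w)\le C$. The first coordinates of the $U_i(w(\hat x))$ are nonnegative with average $1$, so each is at most $C\epsilon^{-N-1}$.

Finally, write $U_i=p(1,u)$ and $V_i=q(1,-v)$ with $\|u\|,\|v\|\le1$. Then

$$U_i\cdot V_i=\frac{pq}2\left\|\left(u,\sqrt{1-\|u\|^2},0\right)-\left(v,0,\sqrt{1-\|v\|^2}\right)\right\|^2.$$

For a linear constraint, $u$ and $v$ are absent and the norm is constant. Absorbing $\|\xi(\hat x)\|^2/2$ into $p$ gives the stated form. Q.E.D.

We can now prove the main theorem.

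**Theorem 3.5** *Fix $n\ge3$ and $\eta>0$. There is $C$ such that, for all sufficiently small $\epsilon>0$,*

$$\frac{\epsilon^{-\theta_n}}{C\log(1/\epsilon)}\ \le\ m_Q(\mathcal D_n,\epsilon)\ \le\ m_B(\mathcal D_n,\epsilon)\ \le\ C\epsilon^{-\theta_n-\eta}$$

*and*

$$\frac{\epsilon^{-\theta_n}}C\ \le\ m_L(\mathcal D_n,\epsilon)\ \le\ C\epsilon^{-\theta_n-\eta}.$$

Proof: The upper bounds are Lemma 2.5. For the lower bounds, take $M$ from Lemma 3.4.

If the description is linear, $M$ is a sum of $m+1$ nonnegative products, and the sum of their squares is at most $M^2$. Lemma 3.3, with counting measure and with $C\epsilon$ in place of $\epsilon$, gives $m+1\ge\epsilon^{-\theta_n}/C$.

For the general case, let $I_1$ and $I_2$ be the sets of real numbers with fractional part in $[0,\frac14)$ and $[\frac12,\frac34)$, respectively. If $\vartheta$ is uniform on $[0,1]$, then

$$\Pr\{s+\vartheta\in I_1,\ s'+\vartheta\in I_2\}=\chi(s-s'),$$

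where $\chi$ is even, periodic, not identically zero, and vanishes on $[-\frac14,\frac14]$. Substituting $h=|s|/\lambda$ shows that, for positive finite absolute constants $C_2$ and $C_4$,

$$\int_0^\infty h^2\chi(s/h)\frac{dh}h=C_2s^2,\qquad\int_0^\infty h^4\chi(s/h)\frac{dh}h=C_4s^4.\tag{7}$$

Let $\omega=(i,G,\vartheta,h)$. We use counting measure for $i$, the standard Gaussian measure for $G$ in the space of $u_i$ and $v_i$, the uniform measure for $\vartheta$, and $dh/h$ for $h>0$. Define

$$f_\omega(x)=h\,p_i(x)\,1_{I_1}\!\left(\frac{G\cdot u_i(x)}h+\vartheta\right),\qquad g_\omega(y)=\frac h{C_2}\,q_i(y)\,1_{I_2}\!\left(\frac{G\cdot v_i(y)}h+\vartheta\right).$$

The variable $s=G\cdot(u_i-v_i)$ has second moment $\|u_i-v_i\|^2$ and fourth moment $3\|u_i-v_i\|^4$. By (7),

$$\int f_\omega g_\omega\,d\sigma=M,\qquad\int(f_\omega g_\omega)^2\,d\sigma\le CM^2.$$

Now restrict $h$ to $[1/\Theta,\Theta]$, where $\Theta^2=(m+1)\epsilon^{-N-2}$. The range $h<1/\Theta$ contributes at most $C\Theta^{-2}\sum_ip_iq_i\le C\epsilon$ to the first integral. So does the range $h>\Theta$, by $h^2\le\Theta^{-2}h^4$ and the second identity in (7).

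The restricted family is bounded and has total mass $2(m+1)\log\Theta$. It satisfies the hypotheses of Lemma 3.3 with $C\epsilon$ in place of $\epsilon$. Hence

$$(m+1)\log\frac{m+1}\epsilon\ge\frac{\epsilon^{-\theta_n}}C.$$

Either $m\ge\epsilon^{-\theta_n}$, or the logarithm is at most $C\log(1/\epsilon)$. In both cases the lower bound for $m_Q$ follows. Q.E.D.

## 4 Projecting a Point with a Single Subproblem

The following standard estimate connects Hausdorff distance with Problems (1) and (2). We write $P_E$ for the projection onto $E$.

**Lemma 4.1** *Let $E$ and $S$ be nonempty compact convex sets in one Euclidean space. If their Hausdorff distance is at most $\epsilon$, then for every $z$,*

$$\|P_E(z)-P_S(z)\|^2\le\epsilon\,(2\operatorname{dist}(z,E)+\epsilon).$$

*Conversely, if $\|P_E(z)-P_S(z)\|\le\epsilon$ for every $z\in E\cup S$, then their Hausdorff distance is at most $\epsilon$.*

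Proof: Let $u=P_E(z)$ and $v=P_S(z)$. Choose $u'\in S$ and $v'\in E$ within $\epsilon$ of $u$ and $v$, respectively. Adding the optimality conditions $(z-u)\cdot(v'-u)\le0$ and $(z-v)\cdot(u'-v)\le0$ gives $\|u-v\|^2\le\epsilon(\|z-u\|+\|z-v\|)$. The first claim follows. For the second, note that each set is fixed pointwise by its own projection. Q.E.D.

Thus one fixed system of $O(\epsilon^{-\theta_n-\eta})$ balls gives the projection onto $\mathcal D_n$ with error $O(\sqrt\epsilon)$, uniformly for $z$ in a bounded set.

The set $\mathcal D_n$ is neither smooth nor strictly convex. However, a power of $1/\epsilon$ is also needed for a set that satisfies all the assumptions of [Lin, 2003].

**Corollary 4.2** *There is a continuously differentiable, strictly convex, semialgebraic function $g$ on $R^7$ such that $E=\{g\le0\}$ is compact, has nonempty interior, and satisfies*

$$m_B(E,\epsilon)\ge m_Q(E,\epsilon)\ge\frac{\epsilon^{-1/16}}{C\log(1/\epsilon)}$$

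*for all sufficiently small $\epsilon>0$.*

Proof: On $\mathbb S^3\times R$, let

$$g(Z,s)=\operatorname{dist}(Z,\mathbb S^3_+)^2+\|Z\|^4+s^2-s,$$

where $\mathbb S^3_+$ is the positive semidefinite cone. This function has the stated regularity, $E$ is compact, and $g(0,\frac12)<0$. Let $C_g$ be a Lipschitz constant of $g$ on the unit neighborhood of $E$.

Suppose $S$ has a conic description of size $m$ and is within Hausdorff distance $\epsilon$ of $E$. Then $g\le C_g\epsilon$ on $S$. A point with $g\le-3C_g\epsilon$ is the center of a ball of radius $3\epsilon$ contained in $E$. Such a point belongs to the convex set $S$, since otherwise a separating hyperplane would give a point of that ball at distance at least $3\epsilon$ from $S$.

Put $\rho=(6C_g\epsilon)^{1/4}$ and

$$S'=\{Z:\ \operatorname{tr}Z=1,\ (\rho Z/2,\rho^4)\in S\}.$$

This set also has a conic description of size $m$. For $Z\in\mathcal D_3$ and small $\epsilon$,

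$$g(\rho Z/2,\rho^4)\le\rho^4/16+\rho^8-\rho^4\le-\rho^4/2=-3C_g\epsilon,$$

so $\mathcal D_3\subset S'$. For $Z\in S'$ we have $(\rho/2)^2\operatorname{dist}(Z,\mathbb S^3_+)^2\le2\rho^4$. Together with $\operatorname{tr}Z=1$, this gives $\operatorname{dist}(Z,\mathcal D_3)\le C\rho$. Hence $m\ge m_Q(\mathcal D_3,C\rho)$, and Theorem 3.5 applies with $\theta_3=\frac14$. Q.E.D.

The iterative method of [Lin, 2003] converges on this set using one ball at a time. By Corollary 4.2, no fixed system with polylogarithmically many balls or ellipsoids can take the place of that iteration.

## 5 Comments and Future Research

We have found the exponent that governs the replacement of a semidefinite constraint of fixed order by balls, linear inequalities or second-order cones. The exponent is the same for all three, so at this level curved constraints give no advantage over flat ones. The change of formula at $n=6$ appears on both sides of the proof. In Lemma 2.3, it is the point beyond which the bound on the crossings grows faster than $t^2$. In Lemma 3.3, it is where the estimate based on total mass becomes the stronger one.

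The lower bounds concern approximations that do not depend on the point being projected, and do not restrict methods that choose their balls adaptively. The constants in the construction are very large, and we make no claim of practical efficiency. We do not know whether the factor $\epsilon^{-\eta}$ can be replaced by a power of $\log(1/\epsilon)$, and we do not claim that the exponent in Corollary 4.2 is sharp. It would also be interesting to find the exponents for Hermitian matrices and for cones of nonnegative polynomials.

## References

[1] B. Barak, M. Braverman, X. Chen and A. Rao, (2013) How to compress interactive communication, SIAM Journal on Computing, vol. 42, pp. 1327-1363.

[2] F. A. Behrend, (1946) On sets of integers which contain no three terms in arithmetical progression, Proceedings of the National Academy of Sciences, vol. 32, pp. 331-332.

[3] A. Ben-Tal and A. Nemirovski, (2001a) On polyhedral approximations of the second-order cone, Mathematics of Operations Research, vol. 26, pp. 193-205.

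[4] A. Ben-Tal and A. Nemirovski, (2001b) Lectures on Modern Convex Optimization, SIAM.

[5] G. Braun, S. Fiorini, S. Pokutta and D. Steurer, (2012) Approximation limits of linear programs (beyond hierarchies), Proceedings of the 53rd IEEE Symposium on Foundations of Computer Science, pp. 480-489.

[6] A. Cohen, C. Pohoata and D. Zakharov, (2024) Lower bounds for incidences, arXiv:2409.07658.

[7] H. Fawzi, (2018) On polyhedral approximations of the positive semidefinite cone, arXiv:1811.09649.

[8] H. Fawzi, (2019) On representing the positive semidefinite cone using the second-order cone, Mathematical Programming, vol. 175, pp. 109-118.

[9] J. Gouveia, P. A. Parrilo and R. R. Thomas, (2013) Lifts of convex sets and cone factorizations, Mathematics of Operations Research, vol. 38, pp. 248-264.

[10] Z. Hunter, C. Pohoata, J. Verstraete and S. Zhang, (2026) Large point-line matchings and small Nikodym sets, arXiv:2601.19879.

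[11] M. Kwan, L. Sauermann and Y. Zhao, (2020) Extension complexity of low-dimensional polytopes, arXiv:2006.08836.

[12] A. Lin, (2003) A class of methods for projection on a convex set, Advanced Modeling and Optimization, vol. 5, no. 3.

[13] A. Lin and S.-P. Han, (2004) A class of methods for projection on the intersection of several ellipsoids, SIAM Journal on Optimization, vol. 15, pp. 129-138.

[14] C. Pohoata, (2026) The sharp exponent for the minimal distance problem, arXiv:2607.20422.

[15] C. Scheiderer, (2025) Smooth hyperbolicity cones are second-order cone representable, arXiv:2509.17121.

[16] D. Song and P. A. Parrilo, (2021) On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones, arXiv:2105.02080.

[17] M. Yannakakis, (1991) Expressing combinatorial optimization problems by linear programs, Journal of Computer and System Sciences, vol. 43, pp. 441-466.
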